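\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\ep}{\varepsilon}
\newcommand{\LL}{\mathcal L}

\title[Khintchine inequality on the discrete cube]{On the best constant in the Khintchine inequality for functions on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For real functions $f$ on $\{-1,1\}^n$ with the uniform measure we prove
\[
\|f-\E f\|_p\le 2^{1/2}\big(\Gamma((p+1)/2)/\sqrt\pi\big)^{1/p}\,\|\nabla f\|_\infty,\qquad p\ge2,
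\]
where $\|\nabla f\|_\infty$ is the largest Euclidean length of the discrete gradient. No smaller constant works in all dimensions. For linear $f$ this is Haagerup's sharp Khintchine inequality, so the passage to arbitrary functions costs nothing. The case $p\ge3$ follows from a Gaussian comparison obtained by Stein's method. For $2<p<3$ we show that a counterexample must be almost linear, and that a quantitative form of Haagerup's inequality absorbs its nonlinear part.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Two square functions on the cube}
Equip $\{-1,1\}^n$ with the uniform measure $\mu$. For each $i$, a real function $f$ on the cube can be written uniquely as $f=E_if+x_i\partial_if$, where $E_if$ and $\partial_if$ do not depend on $x_i$. Let $d_1,\dots,d_n$ be the martingale differences of $f$ with respect to $x_1,\dots,x_n$, and put
\[
Sf=\Big(\sum_i d_i^2\Big)^{1/2},\qquad |\nabla f|=\Big(\sum_i(\partial_if)^2\Big)^{1/2}.
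\]
For a Rademacher sum $\sum a_ix_i$ both equal $(\sum a_i^2)^{1/2}$. Unlike $Sf$, the gradient does not depend on an ordering of the variables.

A bounded gradient does not give a bounded martingale square function. By Hilbert's inequality the function
\[
f(x,y)=\frac1{\pi\sqrt{2m}}\sum_{i\ne j}\frac{x_iy_j}{i-j},\qquad x,y\in\{-1,1\}^m,
\]
satisfies $|\nabla f|\le1$. In the order $x_1,y_1,x_2,y_2,\dots$ we have $Sf(1,\dots,1)\ge c\log m$. In particular, the quantity $\sum\|\partial_if\|_\infty^2$ used in bounded difference inequalities is also unbounded.

\subsection{Sub-Gaussian estimates}
Either of the conditions $Sf\le1$ and $|\nabla f|\le 1$ implies
\begin{equation}\label{sg}
\mu\{f-\E f\ge\lambda\}\le e^{-\lambda^2/2},\qquad\lambda>0.
\end{equation}
For $Sf$ this is the theorem of Chang, Wilson and Wolff \cite{CWW}. For the gradient it follows from the logarithmic Sobolev inequality (see \cite{BLM}), or from Chatterjee's method of exchangeable pairs \cite{Cha}. Estimate \eqref{sg} determines the order of growth of the moments, but not the best constants.

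\subsection{Khintchine type inequalities}
Let $g$ be a standard Gaussian variable, and let
\[
\gamma_p=\E|g|^p=2^{p/2}\,\Gamma((p+1)/2)/\sqrt\pi .
\]
\begin{OldTheorem}[Haagerup \cite{Haa}]\label{A}
If $p\ge2$ and $\sum a_i^2=1$, then $\E|\sum a_ix_i|^p\le\gamma_p$.
\end{OldTheorem}
For $p\ge3$ this was known earlier (see \cite{Whi,Eat}), and it rests on the convexity of $|x|^{p-2}$. The range $2<p<3$ is delicate. It is treated in \cite{Haa} by a Fourier argument which needs the characteristic function to be a product. Karagulyan extended the first range to martingales. On the cube his result gives the following.
\begin{OldTheorem}[\cite{Kar}]\label{B}
If $p\ge3$, then $\|f-\E f\|_p\le\gamma_p^{1/p}\|Sf\|_\infty$.
\end{OldTheorem}
For the gradient, the methods of \cite{Cha,HT} give constants of order $\sqrt{p-1}$. The proof of \cite[Theorem 1.5]{Cha} also contains the recursion $\E f^{2k}\le(2k-1)\E f^{2k-2}$ for centered $f$ with $|\nabla f|\le1$, which yields the best constant for even $p$.

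\subsection{Main results}
We find the best constant for the gradient for every $p\ge2$. The first step is a nonlinear version of Eaton's comparison \cite{Eat}.
\begin{theorem}\label{T1}
Let $\Phi\in C^2(\mathbb R)$, and let $\Phi''$ be nonnegative, convex and of polynomial growth. If $f:\{-1,1\}^n\to\mathbb R$ satisfies $|\nabla f|\le1$, then $\E\Phi(f-\E f)\le\E\Phi(g)$.
\end{theorem}
This is a short combination of the argument of \cite{Cha} with Stein's equation, and it covers $\Phi=|x|^p$ for $p\ge3$. Our main result includes the remaining exponents.
\begin{theorem}\label{T2}
For every $p\ge2$, every $n$ and every $f:\{-1,1\}^n\to\mathbb R$,
\begin{equation}\label{main}
\|f-\E f\|_p\le\gamma_p^{1/p}\,\|\nabla f\|_\infty .
\end{equation}
The constant is the smallest one that is independent of $n$.
\end{theorem}
Consequently the best constant for $0<p\le2$ is $1$, attained by $f=x_1$. Thus for every $p>0$ the best constant for all functions equals the best constant for linear functions.
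\begin{corollary}\label{C1}
If $|\nabla f|\le1$ and $0<\lambda<1/2$, then $\E\exp(\lambda(f-\E f)^2)\le(1-2\lambda)^{-1/2}$. No smaller bound holds for all $n$.
\end{corollary}
\begin{corollary}\label{C2}
If $|\nabla f|\le1$, then $\mu\{f-\E f\ge\lambda\}\le\frac{2e^3}9\,\mathbf P\{g\ge\lambda\}$ for all real $\lambda$.
\end{corollary}
\begin{remark}
The example above shows that \eqref{main} does not follow from Theorem \ref{B}. The problem posed in \cite{Kar}, whether Theorem \ref{B} holds for $2<p<3$, is a different one and is not treated here.
\end{remark}
\begin{remark}
We do not use Theorem \ref{A}. We borrow its first two steps, the Fourier representation of $|x|^p$ and the weighted arithmetic--geometric mean inequality. The change of variable in Lemma \ref{L1} is a form of the distribution function method of Nazarov and Podkorytov \cite{NP}.
\end{remark}

\section{Proof of Theorem \ref{T1}}
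Let $\E f=0$ and $|\nabla f|\le1$. Write $f=\sum_{k\ge1}f_k$, where $f_k$ is the part of degree $k$ of the Walsh expansion. Set
\[
m_i=E_if,\qquad b_i=\partial_if,\qquad u_i=\sum_k\frac{\partial_if_k}k,\qquad c_i=\frac{u_i^2+b_i^2}2,\qquad\delta=1-\E f^2 .
\]
None of $m_i,b_i,u_i,c_i$ depends on $x_i$, and $f=\sum x_iu_i$. In terms of the multilinear extension, $u_i(x)=\int_0^1b_i(rx)\,dr$. So the vector $u(x)$ is a convex combination of values of $\nabla f$, and therefore $|u|\le1$ and $\sum c_i\le1$. For a continuous function $z$ put
\[
K_z(m,b)=\frac{b^2}4\int_{-1}^1(1-s^2)\,z(m+sb)\,ds .
\]
\begin{lemma}\label{L0}
Suppose $w=\psi'$ is continuous and $w\ge w_0$ for a constant $w_0\geq 0$. Put $\bar w_i=\frac12\int_{-1}^1w(m_i+sb_i)\,ds$. Then
\begin{equation}\label{stein}
\E\big[f\psi(f)-w(f)\big]\le-w_0\delta-\sum_i\E\,c_i\big(E_iw(f)-\bar w_i\big).
\end{equation}
If $w\in C^2$, then $E_iw(f)-\bar w_i=K_{w''}(m_i,b_i)$.
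\end{lemma}
\begin{proof}
We have $\E f\psi(f)=\sum\E u_i\partial_i(\psi(f))=\sum\E u_ib_i\bar w_i$, and in particular $\E f^2=\sum\E u_ib_i$. Since $u_ib_i\le c_i$ and $\bar w_i\ge w_0$,
\[
\E f\psi(f)\le w_0\E f^2+\sum\E c_i(\bar w_i-w_0).
\]
Moreover, $\sum\E c_i(E_iw(f)-w_0)=\E(w(f)-w_0)\sum c_i\le\E w(f)-w_0$. This gives \eqref{stein}. The last assertion is the error formula for the trapezoidal rule.
\end{proof}
\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $\E f=0$. Define
\begin{equation}\label{psi}
\psi(x)=\int_0^1\E\Phi'\big(rx+\sqrt{1-r^2}\,g\big)dr,\qquad w(x)=\int_0^1r\,\E\Phi''\big(rx+\sqrt{1-r^2}\,g\big)dr .
\end{equation}
Then $w=\psi'$. Differentiating $\E\Phi(rx+\sqrt{1-r^2}g)$ in $r$ and integrating over $[0,1]$ gives Stein's equation
\begin{equation}\label{eq}
x\psi(x)-w(x)=\Phi(x)-\E\Phi(g).
\end{equation}
The function $w$ is nonnegative and convex, so $\bar w_i\le E_iw(f)$. Apply \eqref{stein} with $w_0=0$.
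\end{proof}

\section{Proof of Theorem \ref{T2}}
Sharpness follows from the central limit theorem for $n^{-1/2}\sum x_i$. The case $p=2$ and the range $p\ge3$ follow from Theorem \ref{T1}. So let
\[
p=2+\ep,\qquad0<\ep<1,\qquad\gamma=\gamma_p,\qquad q_0=\min\{\ep,0.21\},\qquad\phi(x)=e^{-4x^2}.
\]
In this section $S=\sum a_ix_i$, where $a_i\ge0$ and $\sum a_i^2=1$, and $q=\sum a_i^4$. Decimal constants in inequalities are rounded in the safe direction.

The linear part of $f$ satisfies \eqref{main} with a gain of order $\ep q$, and we must show that the nonlinear part does not use up this gain. For $q\ge q_0$ we compare $|x|^p$ with a quartic polynomial. For $q\le q_0$ we estimate the last term of \eqref{stein}.

The first three derivatives of $\log\gamma_p$ at $p=2$ are
\[
\kappa_1=0.364818\ldots,\qquad\kappa_2=0.233700\ldots,\qquad\kappa_3=-0.103599\ldots
\]
For $x>0$ the function $\ep\mapsto\gamma x^{-\ep}=\E g^2(|g|/x)^\ep$ has a nonnegative fourth derivative. Hence, with $L=\kappa_1-\log x$,
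\begin{equation}\label{tay}
\gamma x^{-\ep}\ge1+L\ep+\tfrac12(L^2+\kappa_2)\ep^2+\tfrac16(L^3+3\kappa_2L+\kappa_3)\ep^3 .
\end{equation}
In particular,
\begin{equation}\label{gam}
\gamma\ge1+0.3648\ep+0.1833\ep^2+0.033\ep^3,\qquad p\gamma/2\ge e^{0.85\ep}.
\end{equation}

\begin{lemma}\label{L1}
Let $0<a\le1$ and $\omega\ge0$, and suppose $t^3\omega(t)$ is nonincreasing on $(0,\infty)$. Put $J(\omega)=\int_{\pi/2a}^\infty|\cos at|^{1/a^2}\omega(t)\,dt$. Then
\begin{equation}\label{arch}
\int_0^\infty\big(e^{-t^2/2}-|\cos at|^{1/a^2}\big)\omega\,dt\ge\frac{a^2}{12}\int_0^\infty t^4e^{-t^2/2}\Big(1+\frac{1-e^{-a^2t^2/2}}5\Big)\omega\,dt-J(\omega).
\end{equation}
Moreover,
\begin{equation}\label{J}
J(t^{-3})\le\frac{1.1662}{12}\,a^3\,\frac{1+0.53a^2}{\sqrt{1+a^2/2}},\qquad J(t^{-4})\le\frac{\sqrt{2\pi}}{90}\,a^4\,\frac{1+a^2}{\sqrt{1+a^2/2}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho$ be a random variable with $\mathbf P\{\rho>t\}=e^{-t^2/2}$. Put $v=a^2\rho^2$, and define $\theta\in[0,\pi/2)$ by $\cos\theta=e^{-v/2}$. Then $\theta\le a\rho$, and $\mathbf P\{\theta>at\}=(\cos at)^{1/a^2}$ for $at<\pi/2$. So the left side of \eqref{arch} equals
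\[
\E\int_{\theta/a}^\rho\omega\,dt-J(\omega)\ge\frac{a^2}2\,\E\,\rho^3\omega(\rho)\big(\theta^{-2}-v^{-1}\big)-J(\omega).
\]
Write $\lambda_j=\sum_{k\text{ odd}}k^{-2j}$. Then $v=\sum_{j\ge1}v_j\theta^{2j}$, where $v_j=\frac2j(2/\pi)^{2j}\lambda_j$. This sequence is log-convex and begins with $1,\frac16,\frac2{45}$, so $v_{j+1}\ge\frac4{15}v_j$ for $j\ge2$. It follows that all Taylor coefficients of $v\,(1-\theta^2/6-\theta^4/60)-\theta^2$ are nonnegative. Therefore
\[
\theta^{-2}-v^{-1}\ge\frac16+\frac{\theta^2}{60}\ge\frac16\Big(1+\frac{1-\cos\theta}5\Big),
\]
which proves \eqref{arch}.

Put $N=a^{-2}$. For $r=2,3$, periodicity gives
\[
J(t^{-r-1})=\frac{a^r}{\pi^{r+1}}\int_{-\pi/2}^{\pi/2}\cos^Ns\,\sum_{j\ge0}\binom{r+2j}{r}\zeta(r+1+2j)\Big(\frac s\pi\Big)^{2j}ds .
\]
Compare the coefficients with those of $s\tan s=2\sum_{j\ge1}\lambda_j(2s/\pi)^{2j}$. The sum is at most $\zeta(3)(1+0.53\,s\tan s)$ for $r=2$, and at most $\zeta(4)(1+s\tan s)$ for $r=3$. (For $r=3$, $j=2$ the coefficients are equal.) Integration by parts gives $\int s\tan s\cos^Ns\,ds=a^2\int\cos^Ns\,ds$. Finally, the inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$ for $x\ge0$ (see \cite{Wat}) gives $\int_{-\pi/2}^{\pi/2}\cos^Ns\,ds\le\sqrt{2\pi/(N+1/2)}$.
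\end{proof}

\begin{lemma}\label{L2}
{\rm(i)} If $\max a_i\le a\le\sqrt{0.58}$, then
\[
\gamma-\E|S|^p\ge\frac{p\ep\gamma}{12}\,q\,\big(1-1.25\,a\,(a/e)^\ep\big).
\]
{\rm(ii)} If $\max a_i^4\le0.21$, then
\[
\sum a_i^2\,\E K_\phi(S-a_ix_i,a_i)\ge\frac13\sum a_i^4\Big(\frac13-0.22a_i^2\Big).
\]
\end{lemma}
\begin{proof}
Put $D(t)=e^{-t^2/2}-\prod\cos a_it$. By the arithmetic--geometric mean inequality,
\[
D(t)\ge\sum a_i^2\big(e^{-t^2/2}-|\cos a_it|^{1/a_i^2}\big).
\]
So $\int D\omega\,dt$ can be estimated by applying Lemma \ref{L1} to each nonzero $a_i$.

(i) We have $|x|^p=C\int_0^\infty(\cos tx-1+t^2x^2/2)\,t^{-p-1}dt$. Taking $x=g$ and integrating by parts twice, we find $C=p\ep\gamma/M$, where $M=\E\rho^{-\ep}$. Jensen's inequality gives $M\ge e^{-0.058\ep}$. Also $\gamma-\E|S|^p=C\int D\omega\,dt$ with $\omega=t^{-p-1}$. For this weight the first term on the right of \eqref{arch} equals
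\[
\frac{a^2M}{12}\Big(1+\frac{1-(1+a^2)^{\ep/2-1}}5\Big)\ge\frac{a^2M}{12}\Big(1+\frac{e^{-\ep}a^2}{5(1+a^2)}\Big).
\]
By H\"older's inequality, $J(\omega)\le J(t^{-3})^{1-\ep}J(t^{-4})^\ep$. For $a^2\le0.58$ the ratio of the second bound in \eqref{J} to the first is at most $0.3464a\le e^{-1.058}a$. Hence the right side of \eqref{arch} is at least
\[
\frac{a^2M}{12}\bigg(1-a\Big(\frac ae\Big)^\ep\Big[1.1662\,\frac{1+0.53a^2}{\sqrt{1+a^2/2}}-\frac a{5(1+a^2)}\Big]\bigg).
\]
The square bracket is convex in $a$, and it is less than $1.25$ at $a=0$ and at $a=\sqrt{0.58}$.

(ii) For $z(x)=\cos tx$ we have $K_z(m,b)=t^{-2}\cos(tm)\big(\frac{\sin tb}{tb}-\cos tb\big)$. Hence
\[
\sum a_i^2\,\E K_z(S-a_ix_i,a_i)=t^{-2}\big(D+D'/t\big).
\]
Now $\phi(x)=\int_0^\infty k(t)\cos tx\,dt$ with $k(t)=e^{-t^2/16}/(2\sqrt\pi)$. Integration by parts shows that the left side of (ii) equals $\int D\omega\,dt$, where
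\[
\omega(t)=k(t)\big(3t^{-4}+\tfrac98t^{-2}\big).
\]
Differentiation shows that $t^3\omega$ decreases and that $t^4\omega\le9e^{-5/6}/\sqrt\pi<2.207$. With $\nu=(1+8a^2/9)^{-1/2}$ we have $\int t^4e^{-(1+a^2)t^2/2}\omega\,dt=\nu+\nu^3/3$. For $a^4\le0.21$ we have $1-\nu\ge0.342a^2$. Thus the right side of \eqref{arch} is at least
\[
\frac{a^2}9\Big(1+\frac{1-\nu}5\Big)-2.207\,J(t^{-4})\ge\frac{a^2}3\Big(\frac13+0.0228a^2-0.2426a^2\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{L3}
Let $d=(6^{\ep/2}-1)/5$ and $R(x)=|x|^p-\frac{pd}4x^4$, and put
\[
G=\|R'(S)-p(1-d)S\|_2^2\,/\,7.6 .
\]
Then $R''\le2(1+\ep)$ and $G\le0.085\ep^2$. If $q\ge q_0$, then $\E|S|^p\le\gamma-G$.
\end{lemma}
\begin{proof}
Put $\xi=(1-\ep^2/4)^{-1}$. Young's inequality gives $|x|^\ep\le\frac\ep2\xi^{1-2/\ep}x^2+(1-\frac\ep2)\xi$. Also
\[
(1+\ep)\tfrac\ep2\,\xi^{1-2/\ep}\le\tfrac\ep2e^{\ep/2}\le0.537\ep\,e^{0.447\ep}\le3d .
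\]
Together these give $R''\le2(1+\ep)$.

The function $1+d(y-1)$ interpolates $y^{\ep/2}$ at $y=1$ and $y=6$. From the formula $y^{\ep/2}=\frac{\sin(\pi\ep/2)}\pi\int_0^\infty\frac y{y+s}s^{\ep/2-1}ds$ we obtain
\[
R'(x)-p(1-d)x=\frac{p\sin(\pi\ep/2)}\pi(x^2-1)(6-x^2)\int_0^\infty\frac x{x^2+s}\cdot\frac{s^{\ep/2}\,ds}{(1+s)(6+s)} .
\]
By the Cauchy--Schwarz inequality, the square of the last integral is at most
\[
I(\ep)=\int_0^\infty\frac{s^\ep\,ds}{(1+s)^2(6+s)^2}.
\]
This function is log-convex, and
\[
I(0)=\frac{\frac76-\frac25\log6}{25},\qquad I(\tfrac12)=\frac\pi{2\sqrt6(1+\sqrt6)^3},\qquad I(1)=\frac{\frac75\log6-2}{25}.
\]
Hence $I(\ep)\le0.018\exp(-0.28\ep+0.81(\ep-\frac12)_+)$. Since $(p\sin(\pi\ep/2)/\pi\ep)^2\le e^{\ep-1.01\ep^2}$, we get
\[
G\le\frac{0.0215}{7.6}\,\ep^2\,\Pi\le0.00283\,\ep^2\,\Pi,\qquad\Pi=\E(S^2-1)^2(S^2-6)^2 .
\]
The moments of $S$ give
\begin{equation}\label{Pi}
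\Pi=30-122q+140q^2+\sum a_i^4(224a_i^2-272a_i^4)\le30-75.88q+140q^2 .
\end{equation}
So $\Pi\le30$ for $q\le0.54$. For $q>0.54$, Jensen's inequality and $\sum a_i^6\ge q^2$ bound the sum in \eqref{Pi} by $q(224q-272q^2)$. Then $\Pi\le30-q(122-364q+272q^2)\le30$ again. Thus $G\le0.085\ep^2$.

Suppose some coefficient $a=a_i$ satisfies $a^2\ge0.58$. Theorem \ref{T1}, applied to the other terms, gives
\[
\E|S|^3\le\E\big|a+\sqrt{1-a^2}\,g\big|^3=3a-2a^3+2\,\E\big(\sqrt{1-a^2}\,g-a\big)_+^3 .
\]
The right side decreases in $a$, and at $a^2=0.58$ it equals $1.433\ldots$ By H\"older's inequality and \eqref{gam}, $\E|S|^p\le1.44^\ep\le\gamma-0.1\ep^2\le\gamma-G$.

Otherwise $q\le0.58$, and Lemma \ref{L2}(i) applies with $a=\min\{q^{1/4},\sqrt{0.58}\}$. By \eqref{gam} and the inequality $b^\ep\le1-\ep(1-b)$,
\[
\tfrac{p\gamma}2\big(1-1.25a(a/e)^\ep\big)\ge1+0.85\ep+0.36\ep^2-1.25a\big(1-\ep(1-0.861a)\big).
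\]
In view of \eqref{Pi}, it therefore suffices to prove
\begin{equation}\label{big}
\frac{1-1.25a}\ep+0.36\ep+1.25a-1.077a^2+2.139\ge\frac{0.51}q+2.38q .
\end{equation}

Let $q\ge0.21$. The first two terms add up to at least $1.2\sqrt{1-1.25a}$. On the intervals $q\in[0.21,0.22]$, $[0.22,0.26]$, $[0.26,0.58]$ the left side is then at least $2.94$, $2.87$, $2.72$, respectively. The right side is at most $2.93$, $2.85$, $2.59$.

Let $\ep\le q\le0.21$. The left side decreases in $\ep$, so we may take $\ep=q=a^4$. Then \eqref{big} becomes
\[
0.49-1.25a+a^4\big(2.139+1.25a-1.077a^2-2.02a^4\big)\ge0,\qquad a\le0.677 .
\]
The bracket is concave. It is at least $2.23$ on $[0.39,0.6]$, and at least $2.06$ on the whole range. It remains to note that $0.49-1.25a>0$ for $a\le0.39$, that $0.49-1.25a+2.23a^4>0$ for all $a$, and that $0.49-1.25a+2.06a^4>0$ for $a\ge0.6$.
\end{proof}

From now on $\psi$ and $w$ are given by \eqref{psi} with $\Phi=|x|^p$. The function $\psi$ is odd, and $w(0)=\gamma$ by \eqref{eq}. Since $\E|c+sg|^\ep\ge\E|sg|^\ep$, we have $w\ge\gamma$. Solving \eqref{eq} by a series, we see that $z=w''$ is continuous and even, and that for $x\geq0$
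\begin{equation}\label{ser}
z(x)=\gamma P(x)-x^\ep Q(x),\qquad Q(x)=\sum_{j\ge0}Q_j(p)x^{2j},\qquad P(x)=\sum_{j\ge0}Q_j(2)x^{2j}.
\end{equation}
Here $Q_0=p(p-1)$, $Q_1=p+2$, and $Q_j=(p+2j)/\big((p+1)(p+3)\cdots(p+2j-3)\big)$ for $j\ge2$. Put
\[
H_0=1+2.8\ep+2\ep^2,\quad\eta_0=0.3+0.36\ep^2,\quad H=\ep(1-\ep)H_0,\quad\eta=\ep(1-\ep)\eta_0 .
\]
Then $H\le0.835$ and $\eta\le0.104$.

\begin{lemma}\label{L4}
We have $z\ge H\phi-\eta$ on $\mathbb R$.
\end{lemma}
\begin{proof}
Let $Z=z/(\ep(1-\ep))$ and $\LL v=4v+xv'-v''$. Differentiating \eqref{eq}, we see that $Z$ has polynomial growth and that
\[
\LL Z=-p(p-1)x^{\ep-2},\qquad x>0 .
\]
We use two facts about a function $v$ with $\LL v\ge0$.

(a) It has no negative interior local minimum.

(b) If $v$ has polynomial growth on a half-line, there is no point at which $v<0$ and $v'\le0$. Indeed, $(v'e^{-x^2/2})'\le4ve^{-x^2/2}$, so beyond such a point $v'\le-ce^{x^2/2}$ eventually, with $c>0$.

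\emph{Step 1: eight points.} For $j\ge2$ the coefficient $Q_j$ is completely monotone in $p$, so it lies below its quadratic Taylor polynomial at $p=2$. Use this for $j=2,\dots,5$, and use $Q_j(p)\le Q_j(2)$ for $j>5$. We get
\[
(P-Q)/\ep\ge-3-\ep-x^2+(1-0.4\ep)V,\qquad V=\tfrac13x^4+0.217x^6+0.052x^8+0.007x^{10}.
\]
Put $\varkappa=(1-\ep)x^{-\ep}$. By \eqref{ser} and \eqref{tay}, $\varkappa Z\ge y_0+y_1\ep+y_2\ep^2$, where
\[
y_0=PL-3-x^2+V,\quad y_1=\tfrac P2(L^2+\kappa_2)-1-0.4V,\quad y_2=\tfrac P6(L^3+3\kappa_2L+\kappa_3).
\]
The table gives lower bounds for $y_0,y_1,y_2$ and upper bounds for $\phi$ at $x=e^{-l}$.
\[
\begin{array}{c|rrrrrrrr}
l&0&0.2&0.4&0.6&0.8&1&1.2&1.4\\\hline
y_0&-0.238&-0.190&-0.107&0.017&0.184&0.391&0.636&0.912\\
y_1&0.341&0.501&0.705&0.966&1.294&1.700&2.190&2.767\\
y_2&0.289&0.453&0.623&0.833&1.106&1.459&1.913&2.487\\
\phi&0.019&0.069&0.166&0.300&0.446&0.582&0.696&0.785
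\end{array}
\]
We claim that at these eight points
\begin{equation}\label{node}
Y:=Z-H_0\phi+0.3\ge\beta:=0.015+0.025\ep .
\end{equation}
For $l=0$ this follows from
\begin{equation}\label{Z1}
Z(1)\ge-0.238+0.103\ep+0.392\,\ep^2/(1-\ep).
\end{equation}
For $0.2\le l\le1$ we have $1-\ep\le\varkappa\le1$, so it suffices to read from the table that
\[
y_0\ge\phi-0.285,\qquad y_1\ge2.8\phi+0.025+(0.285-\phi)_+,\qquad y_2\ge2\phi .
\]
For $l=1.2$ and $l=1.4$ we have $1/\varkappa\ge\exp(-0.4\ep+\ep^2/2)\ge0.92$. This gives \eqref{node} at $l=1.2$ by comparing coefficients. At $l=1.4$ it gives the stronger bound $Z\ge H_0-0.3$.

\emph{Step 2: $0\le x\le1$.} We have
\[
x^2\LL Y=-p(p-1)x^\ep-H_0\,x^2(12-72x^2)\phi+1.2x^2 .
\]
The function $x^2(12-72x^2)\phi$ is at most $0.37$, and it is negative for $x\ge0.41$. For $x\le0.41$ we have $x^\ep\le1-0.59\ep$. It follows that on $(0,1]$
\[
x^2\LL Y\ge1.2x^2-2.4-4\ep=1.2x^2-160\beta .
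\]
Between neighbouring points $l_1<l_2$ of the table put $\chi=100\beta(l-l_1)(l_2-l)$. Then $0\le\chi\le\beta$ and
\[
x^2\LL\chi=-\chi_{ll}-(1+x^2)\chi_l+4x^2\chi\ge160\beta .
\]
So $\LL(Y+\chi-\beta)\ge0$. By (a) and \eqref{node}, $Y\ge\beta-\chi\ge0$ on $[e^{-1.4},1]$. By (b) applied to $-Z$, the function $Z$ decreases wherever it is positive. Hence $Z\ge Z(e^{-1.4})\ge H_0-0.3$ on $[0,e^{-1.4}]$.

\emph{Step 3: $x\ge1$.} Put
\[
A=0.062+0.103\ep+0.36\ep^2+0.392\,\ep^2/(1-\ep).
\]
Then $Ax^{-4}\ge H_0\phi$ for $x\ge1$, and $Z(1)\ge A-\eta_0$ by \eqref{Z1}. We apply (b) to $Z-Ax^{-4}+\eta_0$. It suffices to show that $20Ax^{-6}+4\eta_0\ge p(p-1)x^{\ep-2}$. By the weighted arithmetic--geometric mean inequality this holds if
\[
A\ge A^*:=\frac{(4-\ep^2)(1+\ep)}{120}\,\varrho^{\frac{4+\ep}{2-\ep}},\qquad\varrho=\frac{(1+\ep)(2+\ep)(4+\ep)}{24\eta_0}.
\]

For $\ep\le\frac12$, Taylor's formula gives $\log(1+\ep)\le\ep-\ep^2/3$ and
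\[
\log\varrho\le0.1054+1.75\ep-1.856\ep^2+0.741\ep^3 .
\]
Therefore
\[
(2-\ep)\big(0.3+4.1\ep-\log(1+\ep)\big)-(4+\ep)\log\varrho\ge0.178-1.206\ep+2.33\ep^2>0,
\]
so $A^*\le0.045e^{4.1\ep}$. Comparing power series, $A-0.045e^{4.1\ep}\ge0.017-0.082\ep+0.27\ep^2>0$.

For $\ep=\frac12+s$ with $s\geq0$, we have $\varrho\le1.91$, and the first factor of $A^*$ is at most $0.0506$. By convexity $A^*\le0.353+1.87s$. On the other hand, $A\ge0.399+1.6s+3.4s^2$, which is larger.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\E f=0$ and $|\nabla f|\le1$. Lemmas \ref{L0} and \ref{L4}, together with \eqref{eq}, give
\begin{equation}\label{key}
\gamma-\E|f|^p\ge\gamma\delta+H\sum\E c_iK_\phi(m_i,b_i)-\frac\eta3\sum\E c_ib_i^2 .
\end{equation}
The last sum is at most $1$, so we are done unless $\delta<\eta/3<0.04$.

Write $f=\ell+h$, where $\ell=f_1=\sum\alpha_ix_i$. After changing signs of variables we may assume $\alpha_i\ge0$. Let $h_o$ be the sum of the $f_k$ over odd $k\ge3$, and let $\tau=\sum\alpha_i^2$. Unmarked norms are $L^2$ norms. Since $\sum k\|f_k\|^2=\E|\nabla f|^2\le1$,
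\begin{equation}\label{gap}
1-\tau\ge\sum_{k\ge2}k\|f_k\|^2,\qquad\delta\ge\sum_{k\ge2}(k-1)\|f_k\|^2 .
\end{equation}
Thus $1-\tau=\delta+\|h\|^2\le2\delta$, and $\tau\ge0.92$. Put $S=\ell/\sqrt\tau=\sum a_ix_i$ and $q=\sum a_i^4$.

\emph{Case 1: $q\ge q_0$.} We have $\E b_i=\alpha_i$ and $\E u_ib_i\ge\alpha_i^2$, so $\E c_ib_i^2\ge\alpha_i^4$. Lemma \ref{L0} with $\psi=x^3$ gives $\E f^4\le3\E f^2-2\sum\alpha_i^4$. Since $\E\ell^4=3\tau^2-2\sum\alpha_i^4$,
\[
\E f^4-\E\ell^4\le3\tau(1-\tau)+3\|h\|^2 .
\]
With the notation of Lemma \ref{L3}, write
\[
|x|^p=\tau^{p/2}R(x/\sqrt\tau)+Bx^4,\qquad B=\tfrac{pd}4\,\tau^{\ep/2-1}.
\]
Apply Taylor's formula at $\ell$ to the first term. The function $R'(S)$ is odd and $h$ is orthogonal to $S$, so the linear term is at most $\sqrt{7.6G}\,\|h_o\|\le G+1.9\|h_o\|^2$. We obtain
\[
\E|f|^p\le\tau^{p/2}(\gamma-G)+G+1.9\|h_o\|^2+(1+\ep+3B)\|h\|^2+3B\tau(1-\tau).
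\]
Next, $1-\tau^{p/2}\ge(1-\tau)(1+\ep\tau/2)\ge(1-\tau)(1+0.46\ep)$. The functions $pd/\ep$ and $0.92^{\ep/2}pd/\ep$ are convex in $\ep$. Their values at $0$ and $1$ show that
\[
3B\tau\le0.269\ep+0.384\ep^2,\qquad3B\le0.293\ep+0.388\ep^2 .
\]
Using \eqref{gam} and $G\le0.085\ep^2$, we arrive at
\[
\gamma-\E|f|^p\ge\Lambda(1-\tau)-\Lambda'\|h\|^2-1.9\|h_o\|^2,
\]
where
\[
\Lambda=1+0.555\ep-0.119\ep^2+0.078\ep^3+0.015\ep^4,\qquad\Lambda'=1+1.293\ep+0.388\ep^2 .
\]
Clearly $2\Lambda\ge\Lambda'$, and
\[
3\Lambda-\Lambda'=1.906+(1-\ep)(0.094+0.466\ep-0.279\ep^2-0.045\ep^3)>1.9 .
\]
By \eqref{gap}, $\E|f|^p\le\gamma$.

\emph{Case 2: $q\le q_0$.} Now $\alpha_i\le a_i\le0.677$. Put
\[
K=K_\phi,\qquad\ell_i=\ell-\alpha_ix_i,\qquad v_i=u_i-\alpha_i,\qquad s_3=\sum\alpha_i^3 .
\]
We estimate the two sums in \eqref{key}.

If $|X|\le1$ and $\E X=\alpha\in[0,0.677]$, then
\[
\E X^4-\alpha^4=\E(X-\alpha)^2(X^2+2\alpha X+3\alpha^2)\le3.73\operatorname{Var}X .
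\]
Also $c_ib_i^2\le\frac14u_i^4+\frac34b_i^4$, and
\[
\sum\operatorname{Var}u_i=\sum_{k\ge2}\|f_k\|^2/k,\qquad\sum\operatorname{Var}b_i=\sum_{k\ge2}k\|f_k\|^2 .
\]
Hence
\begin{equation}\label{s1}
\frac13\sum\E c_ib_i^2\le\frac13\sum\alpha_i^4+1.02\sum_{k\ge2}k\|f_k\|^2 .
\end{equation}

For the other sum put $F(m,b)=b_+K(m,b)$, where $b_+=\max\{b,0\}$. Since $K\ge0$ and $c_i\ge\alpha_i(b_i)_++\alpha_iv_i$,
\begin{equation}\label{split}
\sum\E c_iK(m_i,b_i)\ge\sum\alpha_i\E F(m_i,b_i)+\sum\alpha_i\E v_iK(m_i,b_i).
\end{equation}
In the variables $y_\pm=m\pm b$ the function $F$ is $C^2$. It vanishes for $b\le0$, and for $b>0$
\[
F=\frac14\int_{y_-}^{y_+}(y_+-y)(y-y_-)\phi(y)\,dy .
\]
From $0\le\phi\le1$ we read off
\begin{equation}\label{der}
F_{y_+y_+}\ge0,\quad F_{y_-y_-}\ge0,\quad|F_{y_+y_-}|\le\frac{|b|}2,\quad|K_{y_\pm}|\le\frac{|b|}3,\quad0\le K\le\frac{b^2}3 .
\end{equation}
Join $\ell$ to $f$ by the functions $\ell+sh$, $0\le s\le1$. Their gradients $b^s=(1-s)\alpha+sb$ satisfy $|b^s|\le1$. For the $i$th term, $y_\pm$ move with velocities equal to the values of $h$ at $x_i=\pm1$. By \eqref{der}, the second derivative of $F$ along the path is at least $-|b_i^s|E_i(h^2)$. Since $\sum\alpha_i|b_i^s|\le1$, Taylor's formula gives
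\[
\sum\alpha_i\E F(m_i,b_i)\ge\sum\alpha_i^2\E K(\ell_i,\alpha_i)+\E\,h\sum\alpha_i^3x_i\phi_i-\frac12\|h\|^2,
\]
where $\phi_i=\int_0^12(1-s)\phi(\ell-2s\alpha_ix_i)\,ds$. Each $\phi_i$ is an even function on the cube with values in $[0,1]$. So we may replace $h$ by $h_o$ and $\phi_i$ by $\phi_i-\frac12$ in the middle term, which is therefore at least $-\frac12s_3\|h_o\|$.

In the last sum of \eqref{split}, replace $K(m_i,b_i)$ by $K(\ell_i,\alpha_i)$. By \eqref{der} the error is at most
\[
\frac23\int_0^1\E\,|h|\sum\alpha_i|v_i||b_i^s|\,ds\le\frac23\cdot0.677\,\|h\|\Big(\sum\|v_i\|^2\Big)^{1/2}\le0.32\|h\|^2 .
\]
The function $K(\ell_i,\alpha_i)$ is even and takes values in $[0,\alpha_i^2/3]$. The function $v_i$ has mean zero, and its even part has norm at most $\|h_o\|/3$. Hence $\sum\alpha_i\E v_iK(\ell_i,\alpha_i)\ge-\frac1{18}s_3\|h_o\|$.

Since $\phi$ decreases in $|x|$, we have $K(\sqrt\tau m,\sqrt\tau b)\ge\tau K(m,b)$. Lemma \ref{L2}(ii) and the preceding estimates now give
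\begin{equation}\label{s2}
\sum\E c_iK(m_i,b_i)\ge\frac13\sum\alpha_i^4\Big(\frac13-0.22a_i^2\Big)-\frac59s_3\|h_o\|-0.82\|h\|^2 .
\end{equation}

Insert \eqref{gap}, \eqref{s1} and \eqref{s2} into \eqref{key}. The coefficient of $\|f_k\|^2$ is $\gamma(k-1)-0.82H-1.02k\eta$. It increases with $k$ and is positive for $k=2$. For $k=3$ it is at least
\[
2-1.01\ep-0.2\ep^2-0.38\ep^3+2.74\ep^4\ge2-1.21\ep+2.3\ep^4>1.5 .
\]
Furthermore,
\[
\frac59Hs_3\|h_o\|\le1.5\|h_o\|^2+\frac{0.155}3H^2s_3^2,\qquad s_3^2\le(1+2q_0)\sum\frac{\alpha_i^4}{1+2a_i^2},
\]
the second by the Cauchy--Schwarz inequality. Therefore
\[
\gamma-\E|f|^p\ge\frac H3\sum\alpha_i^4\Big(\frac13-W(a_i^2)\Big),\qquad W(y)=\frac{\eta_0}{H_0}+0.22y+0.155H\,\frac{1+2q_0}{1+2y}.
\]
The function $W$ is convex and $a_i^2\le\sqrt{q_0}$. So it remains to check that $W\le\frac13$ at $y=0$ and at $y=\sqrt{q_0}$.

For $\ep\ge0.21$ both checks follow from $H\le0.835$ and the inequality
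\[
\eta_0/H_0+0.115H\le0.2325 .
\]
Here $\eta_0/H_0$ decreases in $\ep$, and $H$ increases on $[0,\frac12]$. The inequality is read from the following upper bounds.
\[
\begin{array}{c|ccccc}
\ep&[0.21,0.25]&[0.25,0.3]&[0.3,0.4]&[0.4,0.5]&[0.5,1)\\\hline
\eta_0/H_0&0.1885&0.1768&0.1646&0.1466&0.1345\\
H&0.343&0.425&0.586&0.725&0.835
\end{array}
\]

For $\ep\le0.21$ both values of $W$ are at most $U(\ep)+0.22\sqrt\ep$, where $U=\eta_0/H_0+0.155H$. The function $U$ is convex on $[0,0.21]$, and
\[
U(0)=0.3,\qquad U(0.09)\le0.255,\qquad U(0.21)\le0.2316 .
\]
On each of the intervals $[0,0.09]$ and $[0.09,0.21]$, bound $\sqrt\ep$ by its tangent at the right end point. The resulting convex functions are at most $0.333$ at the four end points. This completes Case 2 and the proof.
\end{proof}

\section{Proofs of corollaries}
\begin{proof}[Proof of Corollary \ref{C1}]
Expand the exponential and apply Theorem \ref{T2} to each even moment. This gives the bound $\E e^{\lambda g^2}=(1-2\lambda)^{-1/2}$. It is approached by $n^{-1/2}\sum x_i$, by the central limit theorem and Fatou's lemma.
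\end{proof}
\begin{proof}[Proof of Corollary \ref{C2}]
A theorem of Pinelis \cite[Theorem 1.2]{Pin} states that if $\E(X-t)_+^3\le\E(g-t)_+^3$ for all real $t$, then $\mathbf P\{X\ge\lambda\}\le\frac{2e^3}9\mathbf P\{g\ge\lambda\}$. For $X=f-\E f$ the hypothesis holds by Theorem \ref{T1}.
\end{proof}

\section{Open problems}
For $p\ge3$ and martingales of fixed length $n$, the extremal sum has equal coefficients \cite{Kar}. Our proof does not give the corresponding statement for the gradient.
\begin{problem}
Let $p\ge3$. Does every $f$ on $\{-1,1\}^n$ with $|\nabla f|\le1$ satisfy
\[
\|f-\E f\|_p\le\Big\|n^{-1/2}\sum x_i\Big\|_p\,?
\]
\end{problem}
Our treatment of the range $2<p<3$ uses that $f$ is real-valued.
\begin{problem}
Does \eqref{main} hold for $2<p<3$ when $f$ takes values in a Hilbert space?
\end{problem}

\begin{thebibliography}{99}
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.
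\bibitem{CWW} S.-Y. A. Chang, J. M. Wilson, T. H. Wolff, \emph{Some weighted norm inequalities concerning the Schr\"odinger operators}, Comment. Math. Helv. 60 (1985), 217--246.
\bibitem{Cha} S. Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields 138 (2007), 305--321.
\bibitem{Eat} M. L. Eaton, \emph{A note on symmetric Bernoulli random variables}, Ann. Math. Statist. 41 (1970), 1223--1226.
\bibitem{Haa} U. Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. 70 (1981), 231--283.
\bibitem{HT} D. Huang, J. A. Tropp, \emph{Nonlinear matrix concentration via semigroup methods}, arXiv:2006.16562.
\bibitem{Kar} G. A. Karagulyan, \emph{On the best constants in Khintchine type inequalities for martingales}, arXiv:2401.16153.
\bibitem{NP} F. L. Nazarov, A. N. Podkorytov, \emph{Ball, Haagerup, and distribution functions}, Oper. Theory Adv. Appl. 113 (2000), 247--267.
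\bibitem{Pin} I. Pinelis, \emph{On normal domination of (super)martingales}, arXiv:math/0512382.
\bibitem{Wat} G. N. Watson, \emph{A note on Gamma functions}, Edinburgh Math. Notes 42 (1959), 7--9.
\bibitem{Whi} P. Whittle, \emph{Bounds for the moments of linear and quadratic forms in independent variables}, Theory Probab. Appl. 5 (1960), 302--305.
\end{thebibliography}
\end{document}
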